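\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Sharp Load Threshold for Linear Waiting Times\\ in Periodic Tandems of Exhaustive Polling Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how waiting time grows with the number $n$ of stations in a tandem line of exhaustive polling queues with any number of products. Arrivals are Poisson, service times are exponential, and switchover times are exponential or zero, with bounded means. All servers poll in the same cyclic order and rest when their station is empty. Every station has load below one, and the mean service times repeat periodically along the line. Let $\rho^*$ be the sum, over the products, of the largest load that each product places on a station. We prove that the steady-state mean waiting time is $O(n)$ if and only if $\rho^*<1$. In that case we also bound the conditional waiting time from every initial state. If $\rho^*>1$, the mean is at least of order $n\log n$. For an explicit family of two-product lines without switchover times, whose station loads can be any number in $(1/2,1)$, the mean exceeds $e^{c\sqrt n}$ for all large $n$ and grows exponentially along a subsequence, with an upper exponential rate that we determine.
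\end{abstract}

\section{Introduction}\label{sec:intro}
In a polling queue, one server is shared by several products, each with its own queue. Under exhaustive service the server finishes all the work of one product before turning to the next. This is a natural rule for a machine with setups, because it needs only local information and it keeps the machine stable at every load below one. A production line run in this way is a tandem network of polling queues.

Suman and Krishnamurthy \cite{SK21} estimate conditional waiting times in such a network with two stations and two products. They name switchover times and longer lines as the next steps. For longer lines they suggest analyzing the stations two at a time, or analyzing only the pair that contains the bottleneck. Behind these suggestions lies a basic question. Does each further stable station add only a bounded amount of waiting, and is the most heavily loaded station the one that limits the line?

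We show that in general neither is true. Let $\rho_{ij}$ be the load of product $i$ at station $j$. Stability requires $\sum_i\rho_{ij}<1$ at each station. The growth of the waiting time is instead governed by the \emph{virtual load}
\begin{equation}\label{eq:rhostar}
\rho^*=\sum_i\,\sup_j\rho_{ij}.
\end{equation}
Exhaustive stations merge runs of equal products, so the runs become arbitrarily long far down the line. A group of stations with short queues then holds one product at a time and works at the pace of the slowest station for that product. If $\rho^*>1$, this pace cannot meet the demand, and the queues must be comparable to the runs.

The paper makes three contributions, all for the Markovian model of Section \ref{sec:model}. First, if $\rho^*<1$, the conditional waiting time is at most of the order of $n$ plus the number of customers seen on arrival. Second, for periodic lines the threshold is exact: the steady-state mean is superlinear if $\rho^*=1$, and at least of order $n\log n$ if $\rho^*>1$. The threshold does not depend on the switchover times. With $Q$ products it can be crossed at any station load above $1/Q$. Third, in an explicit family of two-product lines the mean grows faster than every power of $n$, and exponentially along a subsequence. These effects are caused by the discipline. We show that fixed lots served in order of release give linear growth in every stable periodic line.

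Section \ref{sec:lit} reviews related work. Section \ref{sec:model} gives the model and the theorems. Section \ref{sec:prelim} states six preliminary results, which are proved in the appendices, and Section \ref{sec:wait} derives the theorems from them. Section \ref{sec:num} gives examples, Section \ref{sec:ext} treats fixed lots and lists what remains open, and Section \ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}
Boon et al.\ \cite{Boon11} survey polling models and their uses. The work closest to ours falls into three groups.

\medskip
\textbf{Tandem Polling Models}: Besides \cite{SK21}, Suman and Krishnamurthy \cite{SK22a,SK22b} analyze two stations with setups by Markov chain methods and compare ways of coordinating the servers. Reiman and Wein \cite{RW99} approximate sojourn times in two-product lines with identically loaded stations, using a conjectured heavy-traffic time scale decomposition. The idea that polling cycles lengthen downstream goes back at least to their work. Jennings \cite{Jen08} proves that the workloads of two stations without switchover times converge in heavy traffic to a Brownian motion in a wedge. In all these studies the number of stations is fixed.

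\medskip
\textbf{Long Lines}: For single-class first-come, first-served (FCFS) lines with independent service times, limit theorems for many stations were obtained by Glynn and Whitt \cite{GW91} and by Baccelli et al.\ \cite{BBM00}, who prove linear growth of the sojourn time. Burchard et al.\ \cite{BLC11} obtain growth of order $n\log n$ when a packet keeps the same unbounded size at every node. In our model all service times are independent given the product, so that effect is absent.

\medskip
\textbf{Instability and Worst-Case Delay}: Perkins and Kumar \cite{PK89} prove stability of acyclic fluid networks under a class of clearing policies. Kumar and Seidman \cite{KS90} show that clearing can be unstable when the flow between machines contains a cycle. Rybko and Stolyar \cite{RS92} give a stochastic example with priorities. Dai and Vande Vate \cite{DV00} explain such examples through \emph{virtual stations}, which are sets of classes that cannot be served simultaneously. Andrews et al.\ \cite{And01} show that an adversary can force exponentially large queues under some stable protocols. We borrow three ideas from this area. Our lower bound is an approximate virtual station argument. The amplification in Result \ref{res:amp} is the Kumar--Seidman mechanism laid out along a line. Our upper bounds trace busy periods backwards from station to station, as in Tassiulas and Georgiadis \cite{TG96} and Bouillard et al.\ \cite{BJT10}.

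\medskip
The networks below have no feedback and no adversary, and each of them is stable. We know of no earlier result that identifies when a polling line has linear waiting time, or that shows superpolynomial steady-state waiting times in such a line at a fixed load.

\section{Model Description and Approach}\label{sec:model}
\subsection{Model Description}
There are products $i=1,\dots,Q$ and stations $j=1,2,\dots$, with unlimited buffers. Type $i$ customers arrive at station 1 in a Poisson stream of rate $\lambda_i>0$ and visit the stations in order. Their service times at station $j$ are exponential with mean $\tau_{ij}\in[\tau_{\min},\tau_{\max}]$, where $\tau_{\min}>0$. Put $\lambda=\sum_i\lambda_i$ and $\rho_{ij}=\lambda_i\tau_{ij}$. We assume throughout that
\[
\rho_j=\sum_i\rho_{ij}<1\quad\text{for every }j.
\]
The line is \emph{periodic} if there is a $d$ such that $\tau_{i,j+d}=\tau_{ij}$ for all $i,j$.

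Each server visits its queues in the order $1,\dots,Q,1,\dots$ and serves each queue exhaustively and FCFS. A \emph{move} from queue $i$ to the next queue at station $j$ takes an exponential time with mean $h_{ij}\in[0,h]$, where mean zero denotes an instantaneous move. A server that is not already moving starts a move exactly when its present queue is empty and its station is not. It therefore pays for passing empty queues, but rests when the whole station is empty. All arrival streams, service times and move times are independent. The first two stations, with $Q=2$ and $h=0$, form the model of \cite{SK21}.

Let $L_{ij}(t)$ be the number of type $i$ customers at station $j$. Put $L_j=\sum_iL_{ij}$ and $N_n=L_1+\dots+L_n$. Let $D_{ij}(s,t)$ count the type $i$ departures from station $j$ in $(s,t]$, and let $D_{i0}$ count external arrivals. Paths are right-continuous. The state consists of the queue lengths and of the position and activity of each server.

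As in \cite{SK21}, the waiting time is the total time spent in the line. We write $W^a_n$ for the waiting time in stations $1,\dots,n$ of a tagged customer who has just arrived at time 0, given the state at that time. We write $w_n$ for the steady-state mean waiting time of an arbitrary customer. It is finite by Result \ref{res:stable}. By Little's law, $w_n=\E[N_n]/\lambda$ in steady state. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the station index, on $n$ or on the initial state unless we say so.

\subsection{Scenarios and Main Results}
We distinguish three scenarios by means of the virtual load \eqref{eq:rhostar}.

\begin{theorem}[$\rho^*<1$]\label{thm:sub}
If $\rho^*<1$, then for every $n$, every initial state, every type of tagged customer and every $y\ge0$,
\[
\PP\big(W_n^a>C(n+N_n(0))+y\big)\le Ce^{-cy}.
\]
In particular $\E[W_n^a]\le C(n+N_n(0))$. Moreover, $\tau_{\min}n\le w_n\le Cn$. Periodicity is not required.
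\end{theorem}

\begin{theorem}[$\rho^*\ge1$]\label{thm:super}
Let the line be periodic with period $d$. If $\rho^*=1$, then $w_n/n\to\infty$. If $\rho^*>1$, then for every $k\ge0$, with $w_0=0$,
\[
w_{k+d}-w_k\ \ge\ \frac{(\rho^*-1)^2\,\tau_{\min}}{24\,Q^3\lambda\,\tau_{\max}}\,\log(k+2).
\]
Hence $w_n\ge c\,n\log n$ in this case.
\end{theorem}

Thus \emph{a periodic line has $w_n=O(n)$ if and only if $\rho^*<1$}.

The third scenario is a special case of the second. The \emph{alternating line} has $Q=2$, $\lambda_1=\lambda_2=1$ and $h=0$. Its mean service times $(\tau_{1j},\tau_{2j})$ are $(\alpha,\eps)$ for odd $j$ and $(\eps,\alpha)$ for even $j$, where
\begin{equation}\label{eq:alt}
\tfrac12<\alpha<1,\qquad 0<\eps<\alpha(1-\alpha).
\end{equation}
At a given station we call the type with mean $\alpha$ \emph{slow} and the other type \emph{fast}. Every station has load $\rho=\alpha+\eps$, which can be any number in $(1/2,1)$. Put $\kappa=\alpha/(1-\alpha)>1$.

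\begin{theorem}[Alternating line]\label{thm:exp}
Under \eqref{eq:alt}, $e^{c\sqrt n}\le w_n\le Cn\kappa^n$ for all large $n$, and
\[
\limsup_{n\to\infty}w_n^{1/n}=\kappa .
\]
\end{theorem}

Two tools recur in the proofs. The first is a count of the polling moves that a stream of customers requires. We show that its rate tends to zero along the line. This makes switchover times harmless in the first scenario, and it produces the virtual station in the second. The other tool is the \emph{backward chain} from time $t$ at station $n$, defined by
\begin{equation}\label{eq:chain}
t_n=t,\qquad t_{j-1}=\sup\{s\le t_j: L_j(s)=0\}.
\end{equation}
For a line started at time 0, we take $t_{j-1}=0$ if there is no such $s$. Station $j$ is nonempty on $(t_{j-1},t_j]$, and either $t_{j-1}=0$ or $L_j(t_{j-1})\le1$.

\section{Preliminaries}\label{sec:prelim}
Result \ref{res:moves} compares the moves at successive stations. Result \ref{res:work} compares time with completed work along all chains at once. Result \ref{res:stable} gives stability, and Result \ref{res:coarse} shows that runs become long. Results \ref{res:upper} and \ref{res:amp} concern the alternating line.

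Let $R_j(s,t)$ be the number of moves started at station $j$ in $(s,t]$. Let $\sigma_1,\sigma_2,\dots$ be the types of the successive departures from station $j$, and let $\sigma_0$ be the queue at which its server is, or to which it is moving, at time 0. Give departure $l$ the weight
\[
(\sigma_l-\sigma_{l-1})\bmod Q\ \in\ \{0,\dots,Q-1\},
\]
and let $M_j(s,t)$ be the total weight in $(s,t]$. Define $M_0$ in the same way from the external arrivals, with $\sigma_0=1$. Every change of type has weight at least one.

\begin{result}\label{res:moves}
On every sample path, for all $j\ge1$ and $s\le t$,
\[
R_j(s,t)\le M_{j-1}(s,t)+2Q,\qquad M_j(s,t)\le M_{j-1}(s,t)+3Q.
\]
\end{result}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

\begin{result}\label{res:work}
For each $\delta\in(0,1)$ there are $\theta,C>0$ with the following property. For every $t$ and $0\le k<n$ there is a random variable $Z$ with $\E[e^{\theta Z}]\le C^{\,n-k}$ such that
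\[
(1-\delta)(t-t_k)\le Z+\sum_{j=k+1}^n\Big[\sum_i\tau_{ij}D_{ij}(t_{j-1},t_j)+hR_j(t_{j-1},t_j)\Big]
\]
whenever $0\le t_k\le\dots\le t_n=t$ and each station $j\in\{k+1,\dots,n\}$ is nonempty on $(t_{j-1},t_j]$.
\end{result}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

Let $Y(s,t)$ be the increments of a nondecreasing process determined by the first $j$ stations. We say that $Y$ has \emph{rate at most $a$} if for each $\delta>0$ there are constants $c,C$ such that
\[
\PP\big(Y(s,t)>(a+\delta)(t-s)+CN_j(0)+y\big)\le Ce^{-c(t-s+y)}
\]
for all $0\le s\le t$, all $y\ge0$ and all initial states. Here $c$ and $C$ may depend on $Y$ and $\delta$. These bounds on rates add under sums. A union bound over $s=t-1,t-2,\dots$ and $s=0$ gives, uniformly in $t$,
\begin{equation}\label{eq:sup}
\PP\Big(\sup_{0\le s\le t}\big[Y(s,t)-(a+\delta)(t-s)\big]>CN_j(0)+y\Big)\le Ce^{-cy}.
\end{equation}

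\begin{result}\label{res:stable}
For each $j$, the process $D_{ij}$ has rate at most $\lambda_i$, and
\[
\PP\big(L_j(t)>CN_j(0)+y\big)\le Ce^{-cy}\qquad\text{for all }t,y\ge0,
\]
with constants that may depend on $j$. The first $j$ stations have a unique stationary distribution, under which $N_j$ has finite mean.
\end{result}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

\begin{result}\label{res:coarse}
For every $j\ge0$, the process $M_j$ has rate at most
\[
\nu_j=\frac{6Q}{\tau_{\min}\log(j+2)}.
\]
In particular, the steady-state output of station $j$ changes type at rate at most $\nu_j$.
\end{result}
\begin{proof} See Appendix \ref{app:A}. \end{proof}

For the alternating line, let $B_{ij}(s,t)$ be the time in $(s,t]$ that station $j$ spends serving type $i$. We call
\[
D_{i0}(s,t)-(t-s)\qquad\text{and}\qquad \tau_{ij}D_{ij}(s,t)-B_{ij}(s,t)
\]
the \emph{arrival errors} and the \emph{service errors}. Each is a multiple of a compensated counting process with bounded intensity. The next result says that a backlog grows by at most a factor $\kappa$ per station.

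\begin{result}\label{res:upper}
In the stationary alternating line, for $j\ge1$, $H\ge2$ and $y\ge0$,
\[
\PP\Big(\sup_{0\le t\le H}N_j(t)>C(j+\log H+y)\kappa^j\Big)\le e^{-y}.
\]
\end{result}
\begin{proof} See Appendix \ref{app:B}. \end{proof}

The last result is a sample path statement. It says that a backlog followed by a smooth stream attains this factor, whatever the next station holds.

\begin{result}\label{res:amp}
For the alternating line there are $c_1,C_1>0$ with the following property. Suppose that at time $T$ station $j$ holds $y$ customers of its fast type and none of its slow type. Put $\bar T=T+C_1(y+L_{j+1}(T))$, and let $1\le\eta\le c_1y$. Suppose that on every subinterval of $(T,\bar T]$,
\begin{enumerate}
\item[(i)] the number of arrivals of each type at station $j$ is within $\eta$ of the length of the subinterval;
\item[(ii)] the service errors of stations $j$ and $j+1$ are at most $\eta$ in absolute value.
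\end{enumerate}
Then at some time $T'\in[T+\kappa y-C_1\eta,\ \bar T]$, station $j+1$ holds at least $\kappa y-C_1\eta$ customers of its own fast type and none of its own slow type. Moreover, station $j$ is empty at some time in $[T,T']$.
\end{result}
\begin{proof} See Appendix \ref{app:B}. \end{proof}

\section{Determination of Waiting Times}\label{sec:wait}
\subsection{Waiting Time Analysis of the Scenario $\rho^*<1$}
We prove Theorem \ref{thm:sub}. The point is that, up to $O(n)$, a backward chain counts each customer and each move only once.

Put $\tau_i^*=\sup_j\tau_{ij}$ and $\delta=(1-\rho^*)/4$. Fix $k$ so large that $h\nu_k\le\delta$. Let $n>k$, and take the backward chain \eqref{eq:chain} down to $t_k$.

We first count services. Since either $t_{j-1}=0$ or $L_j(t_{j-1})\le1$,
\[
D_{ij}(0,t_{j-1})\ge D_{i,j-1}(0,t_{j-1})-1.
\]
The services along the chain therefore telescope:
\begin{align}
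\sum_{j=k+1}^nD_{ij}(t_{j-1},t_j)&\le D_{in}(0,t)-D_{ik}(0,t_k)+n\nonumber\\
&\le D_{ik}(t_k,t)+N_n(0)+n-\sum_{j=k+1}^nL_{ij}(t).\label{eq:tele1}
\end{align}

We next count moves. By Result \ref{res:moves},
\[
M_j(t_j,t_{j+1})+M_{j+1}(t_{j+1},t)\le M_j(t_j,t)+3Q.
\]
Applying this for $j=n-2,n-3,\dots,k$ gives
\begin{equation}\label{eq:tele2}
\sum_{j=k+1}^nR_j(t_{j-1},t_j)\le\sum_{j=k}^{n-1}M_j(t_j,t_{j+1})+2Qn\le M_k(t_k,t)+5Qn.
\end{equation}

Now replace $\tau_{ij}$ by $\tau_i^*$ in Result \ref{res:work}, and insert \eqref{eq:tele1} and \eqref{eq:tele2}. We obtain
\[
\tau_{\min}\sum_{j=k+1}^nL_j(t)\le Z+C(n+N_n(0))+\sup_{0\le s\le t}\Big[\sum_i\tau_i^*D_{ik}(s,t)+hM_k(s,t)-(1-\delta)(t-s)\Big].
\]
By Results \ref{res:stable} and \ref{res:coarse}, the process $\sum_i\tau_i^*D_{ik}+hM_k$ has rate at most $\rho^*+\delta=1-3\delta$. So \eqref{eq:sup} controls the supremum. Markov's inequality controls $Z$, and Result \ref{res:stable} controls the first $k$ stations. Since $k$ does not depend on $n$,
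\begin{equation}\label{eq:Ntail}
\PP\big(N_n(t)>C(n+N_n(0))+y\big)\le Ce^{-cy}\qquad\text{for all }n,t,y.
\end{equation}
Starting from the empty state and letting $t\to\infty$ gives $w_n\le Cn$. The service times alone give $w_n\ge\tau_{\min}n$.

Finally, let the tagged customer have type $i$. Later arrivals of this type cannot overtake it, so $W_n^a>t$ implies $N_n(t)\ge D_{i0}(0,t)$. Hence
\[
\PP(W_n^a>t)\le\PP\big(D_{i0}(0,t)\le\lambda_it/2\big)+\PP\big(N_n(t)>\lambda_it/2\big).
\]
By \eqref{eq:Ntail}, the right side is at most $Ce^{-ct}$ once $t$ exceeds a large enough multiple of $n+N_n(0)$. This proves Theorem \ref{thm:sub}. \qed

\subsection{Waiting Time Analysis of the Scenario $\rho^*\ge1$}
We prove Theorem \ref{thm:super}, working in steady state. Consider the block of stations $k+1,\dots,k+d$, and let $X=N_{k+d}-N_k$ be its content. Then $\E[X]=\lambda(w_{k+d}-w_k)$.

For each $i$, choose a station $j_i$ in the block at which $\rho_{ij}$ is largest. Let $\chi_i$ indicate that station $j_i$ is serving type $i$. Flow balance gives $\sum_i\E[\chi_i]=\rho^*$. Let $\sigma$ be the type of the customer who last entered the block. For any $K>0$,
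\[
\sum_i\chi_i\le\one\{X>0\}+Q\,\one\{X>K\}+\sum_i\chi_i\,\one\{\sigma\ne i,\ X\le K\}.
\]
The mean of the $i$th term of the last sum is $\tau_{ij_i}$ times the rate of those type $i$ completions at station $j_i$ that occur from states with $\sigma\ne i$ and $X\le K$. During an interval on which $\sigma$ is constant and different from $i$, no type $i$ customer enters the block. Just before the first such completion in the interval, the block holds at most $K$ customers. So the interval contains at most $K$ such completions. By Result \ref{res:coarse}, these intervals begin at rate at most $\nu_k$. Therefore
\begin{equation}\label{eq:virtual}
\rho^*\le\PP(X>0)+Q\,\PP(X>K)+Q\tau_{\max}K\nu_k .
\end{equation}

Suppose that $\rho^*>1$, and take $K=(\rho^*-1)/(2Q\tau_{\max}\nu_k)$. Then \eqref{eq:virtual} gives $\PP(X>K)\ge(\rho^*-1)/(2Q)$, and hence
\[
\E[X]\ge\frac{(\rho^*-1)^2}{4Q^2\tau_{\max}\nu_k}.
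\]
This is the stated bound. Summing over disjoint blocks gives $w_n\ge cn\log n$.

Suppose that $\rho^*=1$. For each $b>0$ there is a $p_b>0$, independent of $k$, such that a block holding at most $2b$ customers is empty one time unit later with probability at least $p_b$. Indeed, it suffices that no customer enters, and that a bounded number of services and moves, all with bounded means, finish within that time. Entries have bounded intensity.

If $\E[X]\le b$, then $\PP(X\le2b)\ge1/2$, so stationarity gives $\PP(X=0)\ge p_b/2$. Now \eqref{eq:virtual} yields
\[
p_b/2\le Qb/K+Q\tau_{\max}K\nu_k .
\]
With $K=\nu_k^{-1/2}$, this fails for large $k$. Thus $w_{k+d}-w_k\to\infty$, and so $w_n/n\to\infty$. This proves Theorem \ref{thm:super}. \qed

\subsection{Waiting Time Analysis of the Alternating Line}
We prove Theorem \ref{thm:exp}. Result \ref{res:upper} gives $w_n\le Cn\kappa^n$. For the lower bounds we cannot simply iterate Result \ref{res:amp}, because the stream behind a backlog contains other backlogs that are also being amplified. Instead we show that if the stationary queues were small, then one long service would create a backlog that outgrows them.

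\medskip
\noindent\textbf{Claim.} \emph{Fix $\gamma\in[1,\kappa)$. There is a constant $C_\gamma$ such that, for all integers $m,n\ge1$, if}
\begin{equation}\label{eq:hyp}
w_j\le\kappa^m\gamma^{\,j-m}\qquad\text{for }m<j\le n,
\end{equation}
\emph{then $w_n\ge\kappa^n n^{-3/2}e^{-C_\gamma m^2}$.}

\medskip
The Claim implies the theorem. Suppose that $\limsup_jw_j^{1/j}<\gamma$ for some $\gamma\in[1,\kappa)$. Then \eqref{eq:hyp} holds for one $m$ and all $n$, so $w_n\ge c\kappa^nn^{-3/2}$, a contradiction. Hence the upper limit equals $\kappa$.

Next, for a given $n$, let $m$ be the least positive integer with $\kappa^m\ge w_n$. Since $w_j$ increases with $j$, condition \eqref{eq:hyp} holds with $\gamma=1$. Thus $\kappa^m\ge\kappa^nn^{-3/2}e^{-Cm^2}$. For large $n$ this forces $m\ge c\sqrt n$, and then $w_n>\kappa^{m-1}$ gives the remaining bound.

We prove the Claim in four steps. Put
\[
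x=Km^2,\qquad H_j=(x+j)^{3/2}\kappa^j,
\]
where $K\ge1$ is a large constant chosen last. The other constants may depend on $\gamma$, but not on $K$, $m$ or $n$.

\medskip
\textbf{Step 1: Two coupled lines.} Start the line in steady state at time 0, with service times attached to the customers. Call this the \emph{original} line. The \emph{perturbed} line has the same data, except that station 1 pauses for $x$ time units when it begins to serve the first type 1 customer who arrives after time 0. We mark its quantities with a tilde, and we do not count the pause in its service errors.

By lack of memory, the perturbed line has the law of the original line conditioned on that one service time exceeding $x$. This event has probability $e^{-x/\alpha}$. Apply Result \ref{res:upper} with $y=x/\alpha+j+2$, and sum over $j$. With probability at least $3/4$,
\begin{equation}\label{eq:G1}
\sup_{t\le H_j}\widetilde N_j(t)\le C(x+j)\kappa^j\qquad\text{for all }j.
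\end{equation}

\medskip
\textbf{Step 2: The background is small.} Let $\eta_j$ be $1+\sup_{t\le H_{j+1}}N_j(t)$ plus twice the sum of the largest absolute values, over intervals $(0,t]$ with $t\le H_{j+1}$, of the arrival errors and of the service errors of stations $j$ and $j+1$ in both lines. By Doob's inequality,
\[
\E[\eta_j]\le\E\Big[\sup_{t\le H_{j+1}}N_j(t)\Big]+C\sqrt{H_{j+1}}.
\]
For $j\le m$, Result \ref{res:upper} bounds the first term by $C(j+\log x)\kappa^j$.

For $j>m$ we use a bound in terms of $w_j$. Cover $[0,H]$, where $H\ge1$, by a grid of spacing $g$. The content increases only through arrivals. So its supremum is at most the sum of its values on the grid plus the largest number of arrivals in a cell. The mean of this quantity is at most $2w_j(H/g+1)+2g+C\sqrt H$. Taking $g=\sqrt{Hw_j}$ and using $w_j\ge\eps$ gives
\begin{equation}\label{eq:grid}
\E\Big[\sup_{t\le H}N_j(t)\Big]\le C\big(w_j+\sqrt{Hw_j}\big).
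\end{equation}
By \eqref{eq:hyp}, $w_j\kappa^{-j}\le(\gamma/\kappa)^{j-m}$ for $m<j\le n$. Since $m\le x$, summation gives
\[
\E\Big[\sum_{j=1}^n\eta_j\kappa^{-j}\Big]\le C\big(m^2+m\log x+x^{3/4}\big).
\]
The right side divided by $x$ tends to zero as $K\to\infty$, uniformly in $m$. Thus, for any prescribed $c_2>0$ and all large $K$, with probability at least $3/4$,
\begin{equation}\label{eq:G2}
\sum_{j=1}^n\eta_j\kappa^{-j}\le c_2x .
\end{equation}

\medskip
\textbf{Step 3: The backlog propagates.} Assume \eqref{eq:G1} and \eqref{eq:G2}, with $c_2$ small. We construct times $T_j\le H_j$, for $j=1,\dots,n$, with two properties.
\begin{enumerate}
\item[(a)] At time $T_j$, station $j$ of the perturbed line holds no slow customers and $y_j\ge x\kappa^{j-1}/2$ fast customers.
\item[(b)] From time $T_j$ on, stations $1,\dots,j-1$ serve the same customers at the same times in both lines.
\end{enumerate}
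We use the following consequence of work conservation. Suppose that a station holds at most $\eta$ customers, and that its arrivals and service errors satisfy (i) and (ii) of Result \ref{res:amp}. If it then stays nonempty for a time $u$, we have
\begin{equation}\label{eq:drain}
u-2\eta\le\alpha\eta+\rho(u+\eta),\qquad\text{so}\qquad u\le C\eta.
\end{equation}

Consider $j=1$. The special customer arrives by time $2\eta_1$. By \eqref{eq:drain}, its service begins by time $C\eta_1$. Let $T_1$ be the end of that visit to queue 1 in the perturbed line. The calculation \eqref{eq:drain}, with the pause added, gives $T_1\le Cx\le H_1$. All type 2 customers who arrived during the pause are still present at $T_1$, so $y_1\ge x-\eta_1$. This proves (a), and (b) is vacuous.

Suppose that $T_1,\dots,T_j$ have been constructed, with $j<n$. We apply Result \ref{res:amp} to the perturbed line with $T=T_j$, $y=y_j$ and $\eta=\eta_j$. Its hypotheses hold for the following reasons.
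\begin{itemize}
\item By \eqref{eq:G1}, $\bar T-T_j\le C(x+j+1)\kappa^{j+1}$. Adding the corresponding bounds from the earlier steps gives $\bar T\le C'(x+j+1)\kappa^{j+1}$, with $C'$ independent of $j$. So $\bar T\le H_{j+1}$ when $K$ is large, and (ii) holds.
\item By (b), the input of station $j$ after $T_j$ is that of the original line. On any interval it differs from the external input by the change in the content of the original stations $1,\dots,j-1$. This gives (i).
\item By (a) and \eqref{eq:G2}, $\eta_j\le2\kappa c_2y_j\le c_1y_j$.
\end{itemize}
Take $T_{j+1}=T'$. Then $y_{j+1}\ge\kappa y_j-C_1\eta_j$. Together with the earlier steps, this gives
\[
y_{j+1}\kappa^{-j}\ge x-\eta_1-C_1\sum_{l=1}^j\eta_l\kappa^{-l}\ge x/2,
\]
which is (a).

For (b), the perturbed station $j$ empties during $[T_j,T_{j+1}]$ by Result \ref{res:amp}. The original station $j$ does so too, by \eqref{eq:drain} and because $T_{j+1}-T_j\ge\kappa y_j-C_1\eta_j$. After $T_j$, the two copies of this station receive the same customers at the same times. Their unfinished workloads therefore stay ordered, and when the larger one vanishes both copies are empty. They agree from that moment on, since the position of an idle server is immaterial when $h=0$. This proves (b).

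\medskip
\textbf{Step 4: Return to the original line.} Events \eqref{eq:G1} and \eqref{eq:G2} hold together with probability at least $1/2$. By (a) and the description of the perturbed law in Step 1,
\[
\E\Big[\sup_{t\le H_n}N_n(t)\Big]\ge\tfrac14e^{-x/\alpha}x\kappa^{n-1}.
\]
Since $w_n\le Cn\kappa^n\le CH_n$, inequality \eqref{eq:grid} bounds the left side by $C\sqrt{H_nw_n}$. Hence
\[
w_n\ge c\,e^{-2x/\alpha}\,\frac{x^2\kappa^n}{(x+n)^{3/2}}\ge\kappa^nn^{-3/2}e^{-C_\gamma m^2}.
\]
This proves the Claim and Theorem \ref{thm:exp}. \qed

\section{Numerical Illustration}\label{sec:num}
Table \ref{tab:ex} applies the theorems to five lines of period two with $\lambda_1=\lambda_2=1$ and $h=0$. No simulation is involved. The first line repeats, up to rounding, the asymmetric pair of stations studied in \cite{SK21}.

\begin{table}[h]
\centering
\caption{Growth of the mean waiting time in five two-product lines.}\label{tab:ex}
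\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|l|}
\hline
$(\tau_{1j},\tau_{2j})$, $j$ odd & $(\tau_{1j},\tau_{2j})$, $j$ even & $\max_j\rho_j$ & $\rho^*$ & Growth of $w_n$\\
\hline
(0.45, 0.45) & (0.35, 0.35) & 0.90 & 0.90 & of order $n$\\
(0.55, 0.35) & (0.35, 0.55) & 0.90 & 1.10 & at least $c\,n\log n$\\
(0.45, 0.25) & (0.25, 0.45) & 0.70 & 0.90 & of order $n$\\
(0.50, 0.20) & (0.20, 0.50) & 0.70 & 1.00 & $w_n/n\to\infty$\\
(0.60, 0.10) & (0.10, 0.60) & 0.70 & 1.20 & $\limsup w_n^{1/n}=1.5$\\
\hline
\end{tabular}
\end{table}

The last three lines have the same load at every station. For all five lines, an estimate that adds the mean waiting times of pairs of stations, each fed by Poisson arrivals, is of order $n$. In the second, fourth and fifth lines it is therefore too small by an unbounded factor.

If one station is slowest for all products, then $\rho^*=\max_j\rho_j$ and the growth is linear. This holds for every parameter setting in the experiments of \cite{SK21}. In general $\rho^*\le Q\sup_j\rho_j$, so a line with $\sup_j\rho_j<1/Q$ always has linear growth. The constant $1/Q$ cannot be increased. Give every station the same load in $(1/Q,1)$, and let product $j\bmod Q$ account for almost all the load of station $j$. Then $\rho^*>1$.

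\section{Extensions to More General Settings}\label{sec:ext}
\textbf{Extension to fixed lot sizes}: Linear growth can be restored by preventing runs from merging. Hold arrivals until $b$ customers of one type have accumulated, and then release them consecutively. Let every station serve in order of release, making the necessary moves once it is free and the next customer is present. For $b=1$ this is FCFS. Let $a_k$ be the time of the $k$th arrival, and let $G_k$ be the time of the $k$th departure from station $n$. Pairing arrivals and departures in this order does not change the long-run average waiting time.

\begin{theorem}\label{thm:lots}
Suppose that $\sup_j\rho_j+\lambda Qh/b<1$ and that the line starts empty. Under the rule just described, $\E[G_k-a_k]\le Cn$ for all $k$ and $n$, whatever the value of $\rho^*$.
\end{theorem}

\begin{proof}
We use the standard path expansion for FCFS lines, as in \cite{GW91,BBM00}. Let $r_l$ be the release time of the $l$th released customer. Let $X_{lj}$ be its service time at station $j$ plus the time of the moves that precede it there. Iterating the recursion for departure times gives
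\[
G_k=\max_{1\le k_0\le\dots\le k_n=k}\Big[r_{k_0}+\sum_{j=1}^n\sum_{l=k_{j-1}}^{k_j}X_{lj}\Big].
\]
At most $l+Qb$ customers have arrived by time $r_l$. So $r_l\le a_{l+Qb}$, and for each type the counts among the first $l$ releases and the first $l$ arrivals differ by at most $Qb$. A lot requires fewer than $Q$ moves at each station.

Let $\sigma_l$ now denote the type of the $l$th arrival. Given the arrivals, the double sum is a sum of independent exponential variables with bounded means. Its conditional mean is at most $Cn+S$, where
\[
S=\sum_{j=1}^n\ \sum_{l=k_{j-1}+1}^{k_j}\big(\tau_{\sigma_lj}+Qh/b\big).
\]
For any $\delta>0$ and all small $\theta>0$, its conditional exponential moment is therefore at most $e^{\theta(1+\delta)(Cn+S)}$.

The terms of $S$ are bounded, mutually independent, and independent of the arrival times. Their means are uniformly smaller than $1/\lambda$. Also,
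\[
\E\big[e^{\theta(a_{k_0+Qb}-a_k)}\big]\le C(1+\theta/\lambda)^{-(k-k_0)}.
\]
For small $\delta$ and $\theta$, each path thus contributes at most $C^n\phi^{\,k-k_0}$ to $\E[e^{\theta(G_k-a_k)}]$, with $\phi<1$. The sum over all paths is at most $(C/(1-\phi))^n$. Jensen's inequality completes the proof.
\end{proof}

\textbf{What is not covered}: We have not determined the order of $w_n$ throughout the region $\rho^*\ge1$. In particular, we do not know whether any line with $\rho^*>1$ attains the order $n\log n$. Nor do we know whether the upper limit in Theorem \ref{thm:exp} is a limit. Result \ref{res:moves} uses the common polling order and the fact that an empty station makes no moves. Our proofs therefore do not apply to different orders at different stations, or to servers that keep incurring positive switchover times while their station is empty.

\section{Conclusions}\label{sec:concl}
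For the periodic Markovian lines studied here, exhaustive polling has two different load thresholds. The line is stable when $\max_j\sum_i\rho_{ij}<1$. Its mean waiting time per station stays bounded exactly when $\sum_i\max_j\rho_{ij}<1$. Between these thresholds the waiting time is superlinear in the length of the line, and in the alternating lines it is superpolynomial. When different products have different slowest stations, the station loads alone can therefore give a misleading picture of a long line. The virtual load is as easy to compute, and it tells the designer when exhaustive service should be replaced by a rule that limits the length of the runs.

\appendix
\section{Proofs of Results \ref{res:moves}--\ref{res:coarse}}\label{app:A}

\begin{proof}[Proof of Result \ref{res:moves}]
Let $P(v)$ be $\sigma_0$ plus the number of moves started at station $j$ in $(0,v]$. Modulo $Q$, this is the queue at which the server is, or to which it is moving.

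We give each customer an integer label congruent to its type. Those present at time $s$ receive labels in $[P(s),P(s)+Q-1]$. Choose $\ell_0\in[P(s)+Q,P(s)+2Q-1]$ congruent to the type of the last arrival at station $j$ by time $s$. If there has been none, use the value $\sigma_0$ of the input stream. A customer who arrives at time $v>s$ receives the label $\ell(v)=\ell_0+M_{j-1}(s,v)$.

We claim that at all times $v\ge s$ we have $P(v)\le\ell(v)$, and that all labels present lie in $[P(v),\ell(v)]$. This holds at time $s$, and arrivals and departures preserve it. A move starts only when some customer is present and no customer has type congruent to $P$. All labels present are then at least $P+1$, so the move also preserves the claim. Hence
\[
R_j(s,t)=P(t)-P(s)\le M_{j-1}(s,t)+2Q.
\]

Between two successive departures the server makes fewer than $Q$ moves, because it stops at the first nonempty queue. The number of these moves is therefore the weight of the second departure. Only the first departure in $(s,t]$ can be charged with moves started by time $s$. So $M_j(s,t)\le R_j(s,t)+Q$.
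\end{proof}

\begin{proof}[Proof of Result \ref{res:work}]
For an interval $I$, let $Y_j(I)$ be the time in $I$ during which station $j$ is nonempty, minus the sum of the mean durations of the services and moves that it completes in $I$. A nonempty station is always engaged in an exponential activity with some mean $a\in(0,\bar a]$, where $\bar a=\max(\tau_{\max},h)$. For $\theta>0$,
\[
\theta+\frac{e^{-\theta a}-1}{a}\le\frac{\theta^2\bar a}{2}.
\]
For disjoint deterministic intervals $I_j$, the exponential supermartingale thus gives
\[
\E\Big[\exp\Big(\theta\sum_jY_j(I_j)\Big)\Big]\le\exp\Big(\tfrac12\theta^2\bar a\sum_j|I_j|\Big).
\]
Take $\theta=\delta/\bar a$. For $0\le s_k\le\dots\le s_n=t$ with integer gaps, put $I_j=(s_{j-1},s_j-1]$, which is empty if the gap is at most one. Let $Z'$ be the maximum of $\sum_jY_j(I_j)-\delta(t-s_k)$ over all such sequences. Summing over the $n-k$ gaps gives
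\[
\E[e^{\theta Z'}]\le\big(1-e^{-\theta\delta/2}\big)^{-(n-k)}.
\]
Given $t_k,\dots,t_n$ as in the statement, take $s_j=t-\lfloor t-t_j\rfloor$. Then $I_j\subseteq(t_{j-1},t_j]$, so station $j$ is nonempty on $I_j$. Also $\sum_j|I_j|\ge t-t_k-1-(n-k)$. The number of moves completed in $I_j$ is at most $R_j(t_{j-1},t_j)+1$. The assertion follows with $Z=Z'+(2+h)(n-k)$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:stable}]
We use induction on $j$. The Poisson process $D_{i0}$ has rate at most $\lambda_i$. Suppose that $D_{i,j-1}$ does too. Choose an integer $K$ and $\delta>0$ such that the numbers $\tau_i'=\tau_{ij}+hQ/K$ satisfy $\sum_i\lambda_i\tau_i'<1-\delta$.

Fix $t$. Let $s$ be the supremum of the times in $[0,t]$ at which $L_j\le QK$, or 0 if there are none. Then $L_j(s)\le QK+1+N_j(0)$. At each time in $[s,t)$ some queue holds more than $K$ customers, and the server must empty it before starting $Q$ further moves. Hence
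\[
R_j(s,t)\le Q+\frac QK\sum_iD_{ij}(s,t).
\]
Apply Result \ref{res:work} to station $j$ alone, and substitute $D_{ij}(s,t)=L_{ij}(s)+D_{i,j-1}(s,t)-L_{ij}(t)$. This gives
\[
\sum_i\tau_i'L_{ij}(t)\le Z+C(1+N_j(0))+\sum_i\tau_i'D_{i,j-1}(s,t)-(1-\delta)(t-s).
\]
By \eqref{eq:sup}, $L_j(t)$ has the stated tail. For any fixed $s\le t$ we have $D_{ij}(s,t)\le L_j(s)+D_{i,j-1}(s,t)$. So $D_{ij}$ has rate at most $\lambda_i$, which completes the induction.

The state with all queues empty and all servers at queue 1 can be reached from every state: let the line drain, and then pass one type 1 customer through it. The tail bounds show that the Markov chain is tight. It is therefore positive recurrent on the class of that state and has a unique stationary distribution, which inherits the exponential tails.
\end{proof}

\begin{proof}[Proof of Result \ref{res:coarse}]
Put $\mu=1/\tau_{\min}$, and note that $\mu>\lambda$. Generate the service completions at each station by thinning a Poisson clock of rate $\mu$. The clock of station $j$ is independent of everything upstream.

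The process $M_0$ has rate at most $a_0=Q\lambda$. Suppose that $M_{j-1}$ has rate at most $a$, and put $u=6Q/a$. Cover $(s,t]$ by $K=\lceil(t-s)/u\rceil$ consecutive slots of length $u$. Call a slot \emph{frozen} if the clock of station $j$ does not ring in it. Slots are frozen independently of each other and of the input, each with probability $q=e^{-\mu u}$.

Let $F$ be the number of frozen slots, and let $\xi_l$ be the increment of $M_{j-1}$ in slot $l$. There are no departures in frozen slots, and the other slots form at most $F+1$ intervals. Applying Result \ref{res:moves} to each of these intervals gives
\[
M_j(s,t)\le\sum_{l\text{ not frozen}}\xi_l+3Q(F+1).
\]
We have $\xi_l\le Q\Pi_l$, where the $\Pi_l$ are the independent Poisson counts of the preceding clock, or of the arrivals if $j=1$. Given $\delta>0$, choose $A$ with $\E[(Q\Pi_l-A)^+]\le\delta$. Outside an event of probability at most $Ce^{-c(K+y)}$, with constants depending on $j$ and $\delta$,
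\begin{gather*}
\sum_l(\xi_l-A)^+\le2\delta K+y,\qquad F\le(q+\delta)K+y,\\
\sum_{l\text{ not frozen}}\min(\xi_l,A)\le(1-q)\sum_l\xi_l+\delta K+y.
\end{gather*}
The first two inequalities are Chernoff bounds. The third is Hoeffding's inequality, applied conditionally on the input. Since $\delta$ is arbitrary, $M_j$ has rate at most
\[
(1-q)a+3Qq/u=a(1-q/2).
\]

Put $\beta=6Q\mu$. We have shown that $M_j$ has rate at most $a_j$, where
\[
a_j=a_{j-1}\big(1-\tfrac12e^{-\beta/a_{j-1}}\big).
\]
Using $1/(1-z)\ge1+z$ and $e^z\ge1+z$, we obtain
\[
e^{\beta/a_j}\ge e^{\beta/a_{j-1}}+\frac{\beta}{2a_{j-1}}\ge e^{\beta/a_{j-1}}+3,
\]
because $a_{j-1}\le Q\lambda<Q\mu$. Since $e^{\beta/a_0}\ge2$, it follows that $a_j\le\beta/\log(j+2)=\nu_j$. The steady-state statement follows from the ergodic theorem.
\end{proof}

\section{Proofs of Results \ref{res:upper} and \ref{res:amp}}\label{app:B}

\begin{proof}[Proof of Result \ref{res:upper}]
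Extend the stationary line to negative times. We first bound $N_j(0)$.

By Bernstein's maximal inequality, for $k,z\ge1$, the probability that a given arrival or service error exceeds $C(\sqrt{kz}+z)$ in absolute value on some subinterval of $(s,s+k]$ is at most $2e^{-4z}$. Put
\[
z(s)=j+y+\log(2+|s|).
\]
Take a union bound over the $2j+2$ errors, over integers $s<0$, and over integers $1\le k\le|s|$. With probability at least $1-e^{-y}$, each of these errors is at most $C\big(\sqrt{z(s)(t-s)}+z(s)\big)$ in absolute value on every interval $(s,t]$ with $t\le0$. We work on this event.

Take the backward chain $t_0\le\dots\le t_j=0$, and put $z=z(t_0)$. The chain is finite by recurrence, and $L_l(t_{l-1})\le1$ for each $l$. Consider the customers in stations $1,\dots,l$ at time $t_l$. Let $\Phi_l$ be $1-\alpha$ times the number of those whose type is slow at station $l$, plus $\alpha$ times the number of the others. Put $\Phi_0=0$.

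Fix $l$, and write $S$ and $F$ for the slow and fast types of station $l$. Put $\Delta=t_l-t_{l-1}$ and $r=\sqrt{z\Delta}+z$. Let $n_S,n_F$ be the numbers of customers in stations $1,\dots,l-1$ at time $t_{l-1}$, and let $n_S',n_F'$ be the numbers in stations $1,\dots,l$ at time $t_l$. Let $d_S,d_F$ count the departures from station $l$ in between. Then
\[
n_S'=n_S+\Delta-d_S+O(r),\qquad n_F'=n_F+\Delta-d_F+O(r),\qquad\alpha d_S+\eps d_F=\Delta+O(r).
\]
The types exchange roles between stations, so $\Phi_{l-1}=\alpha n_S+(1-\alpha)n_F$. We have $1-\alpha\le\kappa\alpha$, $\kappa\alpha+\alpha=\kappa$ and $\kappa\eps\le\alpha$. Therefore
\[
\Phi_l\le\kappa\alpha n_S'+\alpha n_F'=\kappa\Phi_{l-1}+\kappa\Delta-\kappa\alpha d_S-\alpha d_F+O(r)\le\kappa\Phi_{l-1}+Cr.
\]
Also,
\[
0\le\alpha n_S'+\eps n_F'=\alpha n_S+\eps n_F-(1-\rho)\Delta+O(r),
\]
which gives $\Delta\le C(\Phi_{l-1}+z)$. Combining the two bounds yields
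\[
\sqrt{\Phi_l}\le\sqrt{\kappa\Phi_{l-1}}+C\sqrt z.
\]
Since $\kappa>1$, it follows that $\Phi_l\le Cz\kappa^l$ for all $l\le j$. Summing the bounds on $\Delta$ gives
\[
|t_0|\le C\big(j+y+\log(2+|t_0|)\big)\kappa^j.
\]
Hence $z\le C(j+y)$, and so $N_j(0)\le C\Phi_j\le C(j+y)\kappa^j$.

Finally, apply this bound at each integer time in $[0,H]$, with $y+\log(4H)$ in place of $y$. The Poisson tail bound for the arrivals in each unit interval then gives the assertion.
\end{proof}

\begin{proof}[Proof of Result \ref{res:amp}]
Take $T=0$. Write $F$ and $S$ for the fast and slow types of station $j$. Thus $F$ is slow at station $j+1$. Let $d_F(t)$ and $d_S(t)$ count the departures from station $j$ in $(0,t]$, for $t\le\bar T$. The constants $C$ and $C_2$ below do not depend on $C_1$ or $c_1$. We choose $C_1$ large, and then $c_1$ small.

Suppose that station $j$ has been empty at some time in $[0,t]$. Work conservation since the last such time, together with $\rho<1$, shows that it holds at most $C\eta$ customers at time $t$. Hence
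\begin{equation}\label{eq:after}
d_F(t)\ge y+t-C\eta,\qquad d_S(t)\ge t-C\eta .
\end{equation}
If it has not been empty, then $t-2\eta\le\eps d_F(t)+\alpha d_S(t)$. We always have $d_S(t)\le t+\eta$ and $d_F(t)\le y+t+\eta$. So in this case
\begin{equation}\label{eq:before}
d_F(t)\ge\frac{1-\alpha}{\eps}\,t-C\eta,\qquad t\le\frac{\eps y}{1-\rho}+C\eta .
\end{equation}
The condition $\eps<\alpha(1-\alpha)$ is equivalent to each of the inequalities
\[
\frac{1-\alpha}{\eps}>\frac1\alpha\qquad\text{and}\qquad\frac{\eps}{1-\rho}<\kappa .
\]

Station $j+1$ completes at most $(t+\eta)/\alpha$ services of type $F$ by time $t$. By \eqref{eq:after} and \eqref{eq:before}, its type $F$ queue at time $t$ is therefore at least
\[
\min\Big\{\Big(\frac{1-\alpha}{\eps}-\frac1\alpha\Big)t,\ \ y-\frac t\kappa\Big\}-C\eta .
\]
For a suitable $C_2$, this is positive on $[C_2\eta,\ \kappa y-C_2\eta]$. Let $T'$ be the first time after $C_2\eta$ at which that queue is empty. Then $T'\ge\kappa y-C_2\eta$.

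For $C_2\eta\le t\le\min(T',\bar T)$, work conservation at station $j+1$ gives
\[
t-C_2\eta-2\eta\le\alpha\big(y+L_{j+1}(0)\big)+\rho(t+\eta).
\]
So $T'<\bar T$ if $C_1$ is large. If $c_1$ is small, then $t=T'$ violates the second inequality of \eqref{eq:before}. Hence station $j$ has been empty by time $T'$, and \eqref{eq:after} holds at $T'$.

Let $U$ be the first time from $C_2\eta$ on at which station $j+1$ serves type $F$. It has completed at most $C\eta$ services of this type in $(0,U]$. Because service is exhaustive, it serves type $F$ throughout $[U,T')$. By time $T'$ it has served all the type $F$ customers who reached it. Therefore
\[
T'-U\ge\alpha d_F(T')-C\eta\ge\alpha(y+T'-U)-C\eta,
\]
which gives $T'-U\ge\kappa y-C\eta$. No type $S$ customer leaves station $j+1$ in $(U,T']$. The number of such customers there at time $T'$ is thus at least
\[
d_S(T')-d_S(U)\ge T'-U-C\eta\ge\kappa y-C_1\eta .
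\]
Type $S$ is the fast type of station $j+1$, so the proof is complete.
\end{proof}

\end{document}
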